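# Core-Sets for Flats: A Sharp Threshold at $2/\sqrt3$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many points of a set in Euclidean space must be kept to preserve, within a factor $\alpha$, the radius of its best fitting $j$-dimensional flat. The worst-case size of such a core-set, over all ambient dimensions, changes its order of growth at $\alpha=2/\sqrt3\approx1.1547$.

For every fixed $1<\alpha<2/\sqrt3$ there is an $\eta>0$ such that $2^{\Omega(j^{1+\eta})}$ points can be necessary, and for $\alpha\le1.138$ the bound is $2^{\Omega(j^2)}$. These lower bounds are unconditional, and the examples lie in dimension $2^{O(j)}$. For every fixed $\alpha>2/\sqrt3$, the worst-case size is $2^{\Theta(j)}$.

## 1 Introduction

Bădoiu, Har-Peled and Indyk [BHI02] proved that the radius of the minimum enclosing ball of a point-set is determined, within a factor $1+\varepsilon$, by a subset whose size depends only on $\varepsilon$. The optimal size is $\Theta(1/\varepsilon)$ [BC08]. The authors of [BHI02] used their core-set to approximate the smallest enclosing cylinder, and asked which other problems have small core-sets.

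Balls and cylinders are the cases $j=0$ and $j=1$ of fitting a $j$-flat so as to minimize the largest distance to a point. For this problem, a near-optimal flat lies in the affine span of $\mathrm{poly}(j/\varepsilon)$ input points [HV02, SV12]. There are also linear-time approximation schemes whose dependence on $j$ is doubly exponential [HV04, Pan04]. However, a spanning subset need not have a large radius itself. We ask for a subset that does, as in [BHI02, Lemma 2.3] and [BK13].

Let $N_j(\alpha)$ be the worst-case size of a subset that preserves the radius within a factor $\alpha$. This is also a Helly number. If every $N_j(\alpha)$ members of a finite family of unit balls are met by a $j$-flat, then one $j$-flat meets all the concentric balls of radius $\alpha$.

Our results are the following.

- In Section 2, we show that $N_j(\alpha)=2^{\Theta(j)}$ for each fixed $\alpha>2/\sqrt3$. This is an existence result, and we claim no running time. The proof takes a flat that covers the core-set and halves its displacement from a flat of dimension $O(j)$. By comparison, subsets that approximate the cost of *every* solution meet a barrier at $\sqrt2$, already for $j=0$ [AS15].

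- In Section 3, we prove our main result, that the constant $2/\sqrt3$ cannot be lowered. For each fixed $1<\alpha<2/\sqrt3$ there is an integer $\ell$ with $N_j(\alpha)\ge 2^{\Omega(j^{1+1/\ell})}$, and $\ell=1$ works for $\alpha\le1.138$. The closest published bound we know is that of Esfandiari et al. [EKM+24], for summaries that approximate the cost of every subspace. It uses nearly orthogonal vectors in dimension about $j$, and at constant distortion it is only exponential in $j$.

Section 4 lists some open problems.

## 2 Core-sets above the threshold

This section proves the upper bound, which also shows where the constant comes from.

**Definition 2.1** For a finite set $P$ in a Euclidean space, let $r_j(P)$ be the minimum of $\max_{p\in P}\mathrm{dist}(p,V)$ over all flats $V$ of dimension at most $j$. A set $S\subseteq P$ is an *$\alpha$-core-set* if $r_j(P)\le\alpha\, r_j(S)$. Let $N_j(\alpha)$ be the least $N\le\infty$ such that every finite set, in every dimension, has an $\alpha$-core-set of size at most $N$.

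We assume $j\ge1$, and in this section $0<\delta\le1/4$. The first lemma is duality for the usual semidefinite relaxation of flat fitting [VVYZ07], combined with sampling.

**Lemma 2.2** *Let $X$ be a finite family of vectors of norm at most $R$, let $g:X\to[-R^2,R^2]$, and let $m\ge1$. At least one of the following holds.*

*(a) There is a matrix $0\preceq M\preceq I$ with $\mathrm{tr}\,M\le m$ and $x^TMx\ge g(x)-\delta$ for all $x\in X$.*

*(b) There is a multiset of $k=\lceil4mR^4/\delta^2\rceil$ members of $X$ on which $\|\Pi x\|^2-g(x)$ has negative average, for every orthogonal projection $\Pi$ of rank at most $m$.*

*Proof:* If (a) fails, the minimax theorem gives a distribution on $X$ with $\mathbf E[x^TMx-g(x)]<-\delta$ for all such $M$. Draw $k$ independent samples. The empirical mean of $xx^T$ has expected Frobenius error at most $R^2/\sqrt k$, and the empirical mean of $g$ has expected error at most $R^2/\sqrt k$. Since $\|\Pi\|_F\le\sqrt m$, some sample changes all the averages in question by at most $(\sqrt m+1)R^2/\sqrt k\le\delta$. ■

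**Lemma 2.3** *There is $N_0=O(j^5/\delta^2)$ with the following property. If $r_j(S)\le1$ for all $S\subseteq P$ with $|S|\le N_0$, then some flat $W$ of dimension $O(j/\delta)$ satisfies $\mathrm{dist}(p,W)^2\le(1+\delta)/(1-\delta)$ for all $p\in P$.*

*Proof:* We may assume that $P$ lies in no $j$-flat. Let $W_0$ be the flat spanned by a $j$-simplex of maximum volume with vertices in $P$. A point $p\in P\setminus W_0$ extends this simplex to a $(j+1)$-simplex whose smallest altitude is $a=\mathrm{dist}(p,W_0)$.

Inside the affine hull of the larger simplex, some hyperplane is within distance $1$ of all its vertices. Write the signed distance to this hyperplane in barycentric coordinates. The coefficients are at most $1$ in absolute value, and each coordinate has a gradient of norm at most $1/a$. Hence $1\le(j+2)/a$, that is, $a\le j+2$.

Put the origin in $W_0$, and let $X$ be the projection of $P$ to $W_0^\perp$. Apply Lemma 2.2 with $R=j+2$, $m=j+1$ and $g(x)=\|x\|^2-1$. Any $N_0$ members of $X$ are within distance $1$ of a linear subspace of dimension at most $j+1$, so (b) is impossible. Thus $x^T(I-M)x\le1+\delta$ on $X$.

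Let $H$ be spanned by the eigenvectors of $M$ with eigenvalue above $\delta$. Then $\dim H\le(j+1)/\delta$, and $(1-\delta)\,\mathrm{dist}(x,H)^2\le1+\delta$ on $X$. Take $W=W_0+H$. ■

The next lemma is in the spirit of the sunflower lemma [ER60].

**Lemma 2.4** *A finite family $X$ of vectors of norm at most $2$ can be partitioned into $\exp(O(j\delta^{-2}\log(1/\delta)))$ cells, each with a subspace $H\subseteq\mathrm{span}(X)$, so that the following holds. Write each member of a cell as $y=h_y+r_y$, with $h_y\in H$ and $r_y\perp H$.*

*(i) Any two members $y,y'$ of the cell satisfy $\|h_y-h_{y'}\|\le\delta$ and $\big|\|r_y\|^2-\|r_{y'}\|^2\big|\le\delta$.*

*(ii) The cell has a multiset of $O(j/\delta^2)$ representatives on which $\|\Pi r_y\|^2$ has average at most $3\delta$, for every orthogonal projection $\Pi$ of rank at most $j$.*

*Proof:* Split $X$ according to $\|y\|^2$, using intervals of length $\delta/2$, and start each part with $H=\{0\}$. Given a part, apply Lemma 2.2 to its vectors $r_y$, with $m=j$ and $g=3\delta$. In case (b), the part becomes a cell.

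In case (a), compress $M$ to the span of the $r_y$. Let $H'$ be spanned by its eigenvectors with eigenvalue above $\delta/4$. Then $H'\perp H$ and $\dim H'\le4j/\delta$. Every member of the part satisfies
$$2\delta\le r_y^TMr_y\le\|\Pi_{H'}r_y\|^2+\delta .$$
Split the part into $(1/\delta)^{O(j/\delta)}$ pieces whose projections to $H'$ have diameter at most $\delta^2/32$. Recurse on each piece with the subspace $H+H'$.

Each round lowers every $\|r_y\|^2$ by at least $\delta$, so the recursion has depth at most $4/\delta$. This bounds the number of cells. It also gives $\|h_y-h_{y'}\|\le\delta/8$ within a cell. So $\|h_y\|^2$ varies by at most $\delta/2$ there, and (i) follows. ■

**Theorem 2.5** *For $j\ge1$ and $0<\varepsilon<1$, we have $N_j(2/\sqrt3+\varepsilon)\le\exp\big(O(j\varepsilon^{-4}\log(2/\varepsilon))\big)$.*

*Proof:* Let $\delta$ be a small constant times $\varepsilon^2$, and let $N=\exp(Cj\delta^{-2}\log(1/\delta))$ for a large constant $C$. We may assume that $P$ lies in no $j$-flat. Scale $P$ so that the largest value of $r_j$ on a subset of size at most $N$ is $1$. It suffices to prove that $r_j(P)^2\le4/3+O(\sqrt\delta)$.

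Take $W$ from Lemma 2.3, put the origin in $W$, and write $p=x_p+y_p$ with $x_p\in W$ and $y_p\perp W$. Then $\|y_p\|^2\le1+O(\delta)$ and $\|y_p\|\le2$.

Let $\mathcal C$ be the convex hull of the differences $x_p-x_{p'}$. By the usual volume argument, $P$ splits into $(1/\delta)^{O(\dim W)}$ classes within which $x_p-x_{p'}\in\delta\mathcal C$. Apply Lemma 2.4 to the vectors $y_p$ of each class, and let $S\subseteq P$ consist of all the representatives. Then $|S|\le N$, so some flat $V$ of dimension at most $j$ is within distance $1$ of every point of $S$.

Let $\Pi$ be the projection to the direction space of $V$, let $\Pi^\perp=I-\Pi$, and let $\Lambda=\max_{p\in P}\mathrm{dist}(p,V)$. Every $u\in\mathcal C$ has $\|\Pi^\perp u\|\le2\Lambda+4$. Comparing each point with a representative from its class gives
$$\Lambda\le1+\delta(2\Lambda+4)+4,$$
so $\Lambda\le12$. Hence $\|\Pi^\perp(x_p-x_{p'})\|\le28\delta$ within a class.

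Fix $p\in P$, and write $y_p=h+r$ as in its cell. Let $v$ be the point of $V$ nearest to $x_p+h$, and set $e=x_p+h-v$. For a representative in the same cell, with last component $r'$, we have $\|e+\Pi^\perp r'\|\le1+29\delta$. In particular, $\|e\|=O(1)$. Moreover,
$$\|e+\Pi^\perp r'\|^2=\|e\|^2+2\langle e,r'\rangle+\|r'\|^2-\|\Pi r'\|^2 .$$
Average this identity over the representatives of the cell. Apply (i) to the third term, and apply (ii) both to $\Pi$ and to the projection on $e$. This gives
$$\|e\|^2+\|r\|^2\le1+O(\sqrt\delta).$$

Let $J$ be the linear map that fixes $W$ and halves $W^\perp$. We use the flat $JV$, which does not depend on $p$. Split $e=e_1+e_2$ along $W$ and $W^\perp$, and put $a=h/2+r$. Then $p-Jv=e_1+(e_2/2+a)$. Since $\langle e_2,a\rangle\le\frac34\|e_2\|^2+\frac13\|a\|^2$, we get
$$\|p-Jv\|^2\le\|e\|^2+\tfrac43\|a\|^2=\big(\|e\|^2+\|r\|^2\big)+\tfrac13\big(\|h\|^2+\|r\|^2\big)\le\tfrac43+O(\sqrt\delta).\qquad■$$

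**Remark 2.6** A standard example shows that $N_j(\alpha)\ge\frac12e^{j/(8\alpha^2)}$ for all $\alpha\ge1$. A fine net of the sphere of radius $2\alpha$ in $\mathbb R^{j+1}$ has $r_j>\alpha$. A random hyperplane through the center is at distance more than $1$ from a given point of the sphere with probability at most $2e^{-j/(8\alpha^2)}$, and a union bound finishes the argument. Together with Theorem 2.5, this gives $N_j(\alpha)=2^{\Theta(j)}$ for fixed $\alpha>2/\sqrt3$.

## 3 A lower bound below the threshold

For $1<\alpha<2/\sqrt3$, write $\alpha=1/\cos\omega$ with $0<\omega<\pi/6$. Set
$$\gamma=\alpha^2,\qquad q=\frac{\sin\omega}{\cos2\omega}=\frac{\sqrt{\gamma(\gamma-1)}}{2-\gamma}.$$
The condition $\gamma<4/3$ is equivalent to $q<1$.

**Theorem 3.1** *Fix $1<\alpha<2/\sqrt3$, and an integer $\ell\ge1$ with $q^{\ell-1}\tan\omega<\cos2\omega$. For all sufficiently large $j$, there is a finite set in dimension $2^{O(j)}$ whose $\alpha$-core-sets all have size $2^{\Omega(j^{1+1/\ell})}$. The implied constants depend on $\alpha$ and $\ell$.*

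Such an $\ell$ always exists, because $q<1$. For $\ell=1$ the condition reads $\sqrt{\gamma-1}<2/\gamma-1$, which holds for $\alpha\le1.138$.

### 3.1 The construction

We define a random $j$-dimensional subspace, and take all the points that it covers with overwhelming probability. Small subsets then have radius at most $1$, by a union bound. The random subspace encodes an assignment of values to the nodes of a tree. For each value used, it is tilted toward a private coordinate direction.

To show that no flat is within distance $\alpha$ of all the points, we assume that one is and argue as follows.

1. We replace the flat by a quadratic form.
2. A dimension count shows that the flat treats each value as either chosen or not chosen, with nothing in between.
3. A second dimension count shows that the chosen values form an assignment.
4. We extract a linear map that measures the tilt of the flat.
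5. Every chosen value forces a tilt of at least about $\cos2\omega$. On the other hand, the tilt must shrink by the factor $q$ from each node to one of its children. In a tree of height $\ell$ these requirements conflict.

**Parameters.** Fix a small $\delta>0$. Throughout this section, $o(1)$ denotes a quantity bounded in absolute value by a function of $\delta$ that tends to $0$ with $\delta$. This function may depend on $\alpha$ and $\ell$, but on nothing else. Let $c>0$ be small in terms of $\delta$ and $\ell$, let $j$ be large, and put
$$D=\lfloor j/3\rfloor,\qquad L=\lfloor(cD)^{1/\ell}\rfloor,\qquad M=\lfloor e^{cD}\rfloor,\qquad K=M^{\delta L}/2^{L+1}=2^{\Omega(j^{1+1/\ell})}.$$

The *variables* are the non-root nodes of the complete $L$-ary tree of height $\ell$. There are $T\le2cD$ of them. An *assignment* $\sigma$ gives each variable a value in $\{1,\dots,M\}$.

A *literal* $\kappa$ at a variable specifies values for that variable and all its non-root ancestors. It is *true* under $\sigma$ if $\sigma$ agrees with it, and *false* otherwise. So exactly one literal at each variable is true. The *parent* of a literal is obtained by forgetting its last value. Literals at depth one have the formal parent $\emptyset$.

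**Lemma 3.2** *There are unit vectors $z_\kappa\in\mathbb R^D$ and subspaces $Y_\kappa\subseteq\mathbb R^D$, one of each for every literal, and a subspace $Y_\emptyset$, with the following properties.*

*(a) If $\pi$ is the parent of $\kappa$, then $z_\kappa\in Y_\pi$. The projection of $z_\kappa$ to $Y_\kappa$ has norm at most $\delta$. Distinct literals satisfy $|\langle z_\kappa,z_{\kappa'}\rangle|\le\delta$.*

*(b) Let $Z_\sigma$ be the $D\times T$ matrix whose columns are the vectors of the true literals. For at least half of all assignments $\sigma$, we have $\|Z_\sigma^TZ_\sigma-I\|\le\delta$, and every false literal $\kappa$ satisfies*
$$\|Z_\sigma^Tz_\kappa\|\le\delta\qquad\text{and}\qquad\|Z_\sigma^Tg\|\le2\delta\|g\|\quad\text{for all }g\in Y_\kappa .$$

*Proof:* Choose the subspaces independently and uniformly, of dimension $d'=\lfloor\delta^2D/16\rfloor$. Then choose each $z_\kappa$ independently and uniformly from the unit sphere of its parent's subspace. We use two standard concentration facts; see [Ver18] for background on these and on nets.

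- A uniform unit vector $z$ in a $d'$-dimensional subspace satisfies $\mathbf E\,e^{\langle z,x\rangle}\le e^{\|x\|^2/(2d')}$ for every $x$.
- The projection of a fixed unit vector to a random $d'$-dimensional subspace is longer than $\delta/2$ with probability $e^{-\Omega(\delta^2D)}$.

Fix $k\le T+1$ literals, with vectors $z_1,\dots,z_k$, and fix a unit vector $a\in\mathbb R^k$. Let $s_i=\sum_{h\le i}a_hz_h$. Given the subspaces, $\|s_i\|^2-\sum_{h\le i}a_h^2$ is a martingale with increments $2a_i\langle z_i,s_{i-1}\rangle$. Stop it when its absolute value exceeds $\delta/2$. Until then $\|s_{i-1}\|^2\le2$, so the increments are subgaussian with total variance parameter at most $8/d'$. The martingale therefore stops with probability at most $2e^{-\delta^2d'/64}$.

Let $a$ range over a $1/4$-net of size at most $9^k$. It follows that the Gram matrix of the $k$ vectors is within $\delta$ of $I$ in operator norm, except with probability $2\cdot9^{T+1}e^{-\delta^2d'/64}$. We apply this to all pairs of literals. For a fixed $\sigma$, we also apply it to the true literals together with any one false literal.

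The subspace $Y_\kappa$ is independent of $z_\kappa$. If $\kappa$ is false, then it is the parent of no true literal, so $Y_\kappa$ is also independent of $Z_\sigma$. Apply the second fact to $z_\kappa$, and to the vectors $Z_\sigma a$ with $a$ in a $1/2$-net of size at most $5^T$. This gives the remaining inequalities, except with probability $5^Te^{-\Omega(\delta^2D)}$ for each $\kappa$.

There are at most $TM^\ell\le Te^{c\ell D}$ literals. So for small $c$, the probability that (a) fails tends to $0$ as $D$ grows. So does the probability that a given $\sigma$ violates the conditions in (b). Markov's inequality completes the proof. ■

Call the assignments in (b) *good*. From now on, $\sigma$ denotes a good assignment, and a random $\sigma$ is uniform among these.

**The subspaces.** The ambient space is $F\times G\times E$, where:

- $F=\mathbb R^{j-2D}$, which contains a fixed copy of $\mathbb R^D$;
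- $G=\mathbb R^T\times\mathbb R^D\times\mathbb R^D\times\mathbb R^D$;
- $E$ has an orthonormal basis $\{e_\kappa\}$ indexed by the literals.

Its dimension is $2^{O(j)}$. Let $\Pi_\sigma$ be the projection to the column space of $Z_\sigma$, and define
$$U_\sigma=\{(\xi,v,x,x')\in G:\ \xi=-Z_\sigma^Tv,\ \ \Pi_\sigma x=0,\ \ \Pi_\sigma x'=x'\}.$$
This subspace has dimension $2D$. Since $I+Z_\sigma^TZ_\sigma\succeq(2-\delta)I$, every $u=(\xi,v,x,x')$ satisfies
$$\mathrm{dist}(u,U_\sigma)^2\le\frac{\|\xi+Z_\sigma^Tv\|^2}{2-\delta}+\|\Pi_\sigma x\|^2+\|x'-\Pi_\sigma x'\|^2.\tag{1}$$

Define $B_\sigma:F\to E$ by $B_\sigma f=\sum_{\kappa\text{ true}}\langle z_\kappa,f\rangle e_\kappa$, so that $\|B_\sigma\|^2\le1+\delta$. Put
$$Q_\sigma(f,u,y)=\mathrm{dist}(u,U_\sigma)^2+\|y-B_\sigma f\|^2 .$$

**The points.** For $R\ge1$, let
$$X=\{p:\ \Pr_\sigma[Q_\sigma(p)>1]\le1/K\},\qquad X_R=\{(Rf,u,y):(f,u,y)\in X\}.$$
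The subspace $\{(Rf,u,B_\sigma f):f\in F,\ u\in U_\sigma\}$ has dimension $j$. Its squared distance from a point $(Rf,u,y)$ is at most $Q_\sigma(f,u,y)$. By the union bound, any set of fewer than $K$ points of $X_R$ has $r_j\le1$.

Theorem 3.1 therefore follows once we find a finite subset of some $X_R$ with $r_j>\alpha$. We assume that there is none, and derive a contradiction for small $\delta$.

### 3.2 Detailed analysis of a covering flat

#### 3.2.1 Step 1: Passing to a quadratic form

**Lemma 3.3** *There is a positive semidefinite form $Q$ on $F\times G\times E$ with the following properties.*

*(i) If $b>0$ and $\Pr_\sigma[Q_\sigma(p)>b]\le1/K$, then $Q(p)\le\gamma b$.*

*(ii) On $G\times E$, the form $Q$ is the squared distance to a subspace $V_0\subseteq G\times E$ of dimension $2D$.*

*Proof:* We have $0\in X_R$, and the $j$-flats within distance $\alpha$ of the origin form a compact set. So one of them is within distance $\alpha$ of all of $X_R$. Since $X_R=-X_R$, the parallel linear subspace $V_R$ has the same property.

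The forms $(f,u,y)\mapsto\mathrm{dist}((Rf,u,y),V_R)^2$ are at most $\gamma$ on $X$, and $X$ contains a ball around the origin. Hence, along some sequence $R\to\infty$, these forms converge to a form $Q$ and the subspaces $V_R$ converge to a $j$-dimensional subspace $V_\infty$. Part (i) follows by homogeneity.

For $f\in F$, the distance $\mathrm{dist}(Rf,V_R)$ stays bounded. Thus $F\subseteq V_\infty$, so $V_\infty=F\times V_0$ with $\dim V_0=2D$. This gives (ii). ■

We will use (ii) in the following way. Every subspace of $G$ of dimension $2D+1$ contains a unit vector $n\perp V_0$, and this vector satisfies
$$Q(u)\ge\langle u,n\rangle^2\qquad\text{for all }u\in G.\tag{2}$$

We also need the following form of the S-lemma.

**Lemma 3.4 ([Yua90])** *Let $Q_1,Q_2$ be real quadratic forms on $\mathbb R^k$ with $\max(Q_1,Q_2)\ge0$ everywhere. Then some convex combination of $Q_1$ and $Q_2$ is positive semidefinite.*

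#### 3.2.2 Step 2: A dichotomy for literals

Let $A=\{(0,v,x,x):v,x\in\mathbb R^D\}\subseteq G$. It has dimension $2D$. By (1), for every $\sigma$,
$$\mathrm{dist}(u,U_\sigma)^2\le(\tfrac12+o(1))\|u\|^2\qquad\text{for all }u\in A.\tag{3}$$

For a literal $\kappa$, set
$$z_\kappa^0=(0,z_\kappa,0,0),\qquad z_\kappa^+=(0,0,z_\kappa,0),\qquad z_\kappa^-=(0,0,0,z_\kappa).$$
Let $A_\kappa=A+\mathbb Rz_\kappa^+$, which has dimension $2D+1$. Each $u\in A_\kappa$ has an orthogonal decomposition
$$u=u'+a_0z_\kappa^0+a_+z_\kappa^++a_-z_\kappa^-,$$
where $u'=(0,v,x,x)$ with $v,x\perp z_\kappa$. Define
$$\Phi_1(u)=\tfrac12\|u'\|^2+\tfrac12a_0^2+a_+^2,\qquad \Phi_0(u)=\tfrac12\|u'\|^2+a_-^2 .$$

If $\kappa$ is true, then $\Pi_\sigma z_\kappa=z_\kappa$, and (1) gives $\mathrm{dist}(u,U_\sigma)^2\le\Phi_1(u)+o(1)\|u\|^2$. If $\kappa$ is false, then $Z_\sigma^Tz_\kappa$ and $\Pi_\sigma z_\kappa$ have norm $O(\delta)$, and the same bound holds with $\Phi_0$.

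By Lemmas 3.3(i) and 3.4, there is therefore a $\lambda\in[0,\gamma]$ with
$$Q(u)\le\lambda\Phi_1(u)+(\gamma-\lambda)\Phi_0(u)+o(1)\|u\|^2\qquad\text{for all }u\in A_\kappa.\tag{4}$$

**Definition 3.5** A literal $\kappa$ is *chosen* if $Q(z_\kappa^+)>1/2$.

**Lemma 3.6** *If $\kappa$ is chosen, then $Q(z_\kappa^+)\ge2-\gamma-o(1)$, and every $\lambda\in[0,\gamma]$ satisfying (4) is at least $1-o(1)$. If $\kappa$ is not chosen, then $Q(z_\kappa^0)\le(\gamma-1)/2+o(1)$.*

*Proof:* Take any $\lambda$ satisfying (4). The right side of (4) is a diagonal form. Its weights $w_i$ on the four components $u',a_0,a_+,a_-$ are
$$\gamma/2,\qquad\lambda/2,\qquad\lambda,\qquad\gamma-\lambda,$$
each increased by a positive $o(1)$.

Take $n\in A_\kappa$ as in (2), with components $n_i$. Applying (2) and (4) to the vector with components $n_i/w_i$ gives
$$\sum_i\|n_i\|^2/w_i\le1 .$$
So some weight is at least $1$. As $\gamma/2<2/3$, there are two cases.

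- $\gamma-\lambda\ge1-o(1)$. Then (4) gives $Q(z_\kappa^0)\le(\gamma-1)/2+o(1)$ and $Q(z_\kappa^+)\le\gamma-1+o(1)<1/2$. So $\kappa$ is not chosen.

- $\lambda\ge1-o(1)$. Then the weight of $a_+$ is at most $\gamma+o(1)$, and the other weights are at most $\gamma/2+o(1)$. Writing $n_+=\langle n,z_\kappa^+\rangle$, we get $n_+^2+2(1-n_+^2)\le\gamma+o(1)$. Hence $Q(z_\kappa^+)\ge n_+^2\ge2-\gamma-o(1)>1/2$. So $\kappa$ is chosen. ■

#### 3.2.3 Step 3: The chosen literals form an assignment

**Lemma 3.7** *Exactly one literal is chosen at each variable. The parent of a chosen literal of depth at least two is chosen.*

*Proof:* Suppose that $\kappa$ and $\kappa'$ cannot both be true. By (1) and Lemma 3.2(b), $Q_\sigma(z_\kappa^+\pm z_{\kappa'}^+)\le1+o(1)$ for every $\sigma$. Applying Lemma 3.3(i) and averaging over the sign gives
$$Q(z_\kappa^+)+Q(z_{\kappa'}^+)\le\gamma+o(1).$$
Since $\gamma<2(2-\gamma)$, Lemma 3.6 shows that $\kappa$ and $\kappa'$ are not both chosen. It therefore remains to prove that every variable has a chosen literal.

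Suppose that some variable has none, and let $\mathbf b\in\mathbb R^T$ be its standard basis vector. Take a unit vector $n=(\xi\mathbf b,v,x,x)$ as in (2), in the subspace $A+\mathbb R(\mathbf b,0,0,0)$. Here $\xi$ is a scalar.

Put $v_\kappa=\langle v,z_\kappa\rangle$. Let $\mathcal H$ be the set of literals at this variable with $|v_\kappa|>\delta^{1/5}$, and let $w=\sum_{\kappa\in\mathcal H}\mathrm{sign}(v_\kappa)z_\kappa$. Then
$$\delta^{1/5}|\mathcal H|\le\langle v,w\rangle\le\sqrt{|\mathcal H|+\delta|\mathcal H|^2}.$$
So $|\mathcal H|\le2\delta^{-2/5}$, and $\delta|\mathcal H|^2=o(1)$. We bound $m=\sum_{\kappa\in\mathcal H}v_\kappa^2$ from both sides.

*Lower bound on $m$.* Let $v'=v-\sum_{\kappa\in\mathcal H}v_\kappa z_\kappa$ and $u=(\xi\mathbf b,v',x,x)$. Then $\langle u,n\rangle=1-m$ and $\|u\|^2=1-m+o(1)$. Every literal at this variable has $\langle v',z_\kappa\rangle=o(1)$, so $\langle\mathbf b,Z_\sigma^Tv'\rangle=o(1)$ for every $\sigma$. By (1), $Q_\sigma(u)\le\|u\|^2/2+o(1)$. Now (2) and Lemma 3.3(i) give $(1-m)^2\le\frac\gamma2(1-m)+o(1)$, and thus
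$$m\ge1-\gamma/2-o(1).$$

*Upper bound on $m$.* At most one literal of $\mathcal H$ is true, so the vector $(0,w,0,0)\in G$ has $Q_\sigma\le\frac12+o(1)$ for every $\sigma$. By (2) and Lemma 3.3(i), $\sum_{\kappa\in\mathcal H}|v_\kappa|\le\sqrt{\gamma/2}+o(1)$. No literal of $\mathcal H$ is chosen, so $v_\kappa^2\le Q(z_\kappa^0)\le(\gamma-1)/2+o(1)$ by Lemma 3.6. Hence
$$m\le\tfrac12\sqrt{\gamma(\gamma-1)}+o(1).$$

The two bounds give $2-\gamma\le\sqrt{\gamma(\gamma-1)}+o(1)$. For small $\delta$, this contradicts $q<1$. ■

#### 3.2.4 Step 4: Extracting the tilt

The subspace $V_0$ need not lie in $G$. The next lemma shows that leaning it into $E$ gains nothing. By (3) and Lemma 3.3(i), $Q(u)\le(\gamma/2+o(1))\|u\|^2$ on $A$, and this coefficient is below $3/4$. So
$$\widetilde Q(f,y)=\max_{u\in A}\Big(Q(f,u,y)-\tfrac34\|u\|^2\Big)$$
is a well-defined quadratic form on $F\times E$. Taking $u=0$ shows that it is positive semidefinite.

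**Lemma 3.8** *There is a linear map $B:F\to E$ with $\|B\|\le2$, such that $\widetilde Q(f,y)\ge\|y-Bf\|^2$ for all $f$ and $y$.*

*Proof:* The orthogonal projection from $A$ to $V_0$ is injective, because $Q(u)<\|u\|^2$ for all nonzero $u\in A$. The two spaces have the same dimension, so the projection is onto. Hence, for each $y\in E$, some $u\in A$ has $(u,y)\perp V_0$. For this $u$ we have $Q(0,u,y)=\|u\|^2+\|y\|^2$, and so $\widetilde Q(0,y)\ge\|y\|^2$.

Completing the square gives
$$\widetilde Q(f,y)=\widetilde Q(0,y-Bf)+\widetilde Q(f,Bf)$$
for a linear map $B$, which proves the inequality.

Finally, (3) and Lemma 3.3(i) give $Q(f,u,0)\le\frac34\|u\|^2+\gamma(1+\delta)\|f\|^2$ for $u\in A$. Thus $\|Bf\|^2\le\widetilde Q(f,0)\le4\|f\|^2$. ■

#### 3.2.5 Step 5: Descending the tree

The *tilt* of a literal $\kappa$ is $t_\kappa=\langle Bz_\kappa,e_\kappa\rangle$.

**Lemma 3.9** *(a) Every chosen literal has $t_\kappa\ge\cos2\omega-o(1)$.*

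*(b) Every chosen literal $\kappa$ of depth less than $\ell$ is the parent of a chosen literal with tilt at most $q\,t_\kappa+o(1)$.*

*(c) Some chosen literal of depth one has tilt at most $\tan\omega+o(1)$.*

*Proof:* Let $\kappa$ be a chosen literal of depth less than $\ell$. Let $\kappa_1,\dots,\kappa_L$ be the chosen literals at the children of its variable. By Lemma 3.7 they all have parent $\kappa$, so $z_{\kappa_i}\in Y_\kappa$. Fix a unit vector $g\in Y_\kappa$ and signs $\epsilon_i=\pm1$, and set
$$w=L^{-1/2}\sum_i\epsilon_ie_{\kappa_i},\qquad t=t_\kappa,\qquad t'=\langle Bg,w\rangle .$$
We first bound $t$ from below and $t'$ from above.

The literals $\kappa_i$ prescribe values for $L$ distinct variables. So the fraction of all assignments that make more than $\delta L$ of them true is at most $2^LM^{-\delta L}$. Among good assignments this fraction is at most $1/K$, and we discard those assignments. For each remaining $\sigma$,
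$$|\langle B_\sigma g,w\rangle|\le\sqrt\delta\,\|B_\sigma g\|=o(1).$$

Consider the points
$$p=(sz_\kappa+\tau g,\ u,\ be_\kappa+\beta w),\qquad u\in A_\kappa,\quad s,\tau,b,\beta\in\mathbb R .$$
In the next two displays, we omit error terms of the form $o(1)(\|u\|^2+s^2+\tau^2+b^2+\beta^2)$.

If $\kappa$ is true, Lemma 3.2 gives $\|B_\sigma z_\kappa-e_\kappa\|\le\delta$ and $|\langle B_\sigma g,e_\kappa\rangle|\le\delta$. If $\kappa$ is false, it gives $\|B_\sigma z_\kappa\|\le\delta$ and $\|B_\sigma g\|\le2\delta$. Also $w\perp e_\kappa$. So every remaining $\sigma$ satisfies
$$Q_\sigma(p)\le\max\big\{\Phi_1(u)+(b-s)^2+\beta^2+\tau^2,\ \ \Phi_0(u)+b^2+\beta^2\big\}.$$
By Lemmas 3.3(i) and 3.4, there is a single $\lambda\in[0,\gamma]$ such that all these points satisfy
$$Q(p)\le\lambda\Phi_1(u)+(\gamma-\lambda)\Phi_0(u)+\lambda(b-s)^2+(\gamma-\lambda)b^2+\gamma\beta^2+\lambda\tau^2 .$$
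Setting the four scalars to zero shows that $\lambda$ satisfies (4). By Lemma 3.6, $\lambda\ge1-o(1)$. After enlarging the error term, we may assume that $\lambda\ge1$.

Now restrict to $u\in A$, where $a_+=a_-$. There both $\Phi_0$ and $\Phi_1$ are at most $\|u\|^2/2$. So the terms in $u$, including their error, total at most $\frac34\|u\|^2$, and the remaining terms bound $\widetilde Q$. Apply Lemma 3.8, first with $\tau=\beta=0$ and then with $s=b=0$. Projecting to $e_\kappa$ and to $w$, respectively, we obtain
$$\begin{aligned}(b-ts)^2&\le\lambda(b-s)^2+(\gamma-\lambda)b^2+o(1)(b^2+s^2),\\(\beta-t'\tau)^2&\le\gamma\beta^2+\lambda\tau^2+o(1)(\beta^2+\tau^2).\end{aligned}$$

Each line says that a $2\times2$ matrix with bounded entries is positive semidefinite. Taking determinants gives
$$(\lambda-t)^2\le(\gamma-1)(\lambda-t^2)+o(1),\qquad t'^2\le(\gamma-1)(\lambda-t'^2)+o(1).$$
Equivalently,
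$$(\gamma t-\lambda)^2\le(\gamma-1)\lambda(\gamma-\lambda)+o(1),\qquad\gamma t'^2\le(\gamma-1)\lambda+o(1).$$

Write $\lambda=\gamma\cos^2\theta$. Since $1\le\lambda\le\gamma$, we can take $0\le\theta\le\omega$. Using $\gamma-1=\tan^2\omega$, the two inequalities give
$$t\ge\frac{\cos\theta\,\cos(\theta+\omega)}{\cos\omega}-o(1),\qquad t'\le\frac{\cos\theta\,\sin\omega}{\cos\omega}+o(1).\tag{5}$$

*Part (a).* This follows from the first inequality in (5), as $\theta\le\omega$. For a literal of depth $\ell$, the same derivation applies with $g$ and $w$ omitted.

*Part (b).* Since $\cos(\theta+\omega)\ge\cos2\omega$, (5) gives $t'\le qt_\kappa+o(1)$. This bound is independent of $g$ and of the signs, and it is positive by (a). By homogeneity,
$$\Big\langle B\Big(L^{-1/2}\sum_i\epsilon_iz_{\kappa_i}\Big),\ L^{-1/2}\sum_i\epsilon_ie_{\kappa_i}\Big\rangle\le(qt_\kappa+o(1))\,\Big\|L^{-1/2}\sum_i\epsilon_iz_{\kappa_i}\Big\|$$
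for every choice of signs. Average over uniformly random signs. The left side averages to $\frac1L\sum_it_{\kappa_i}$, and the norm on the right has mean at most $1$. So some $\kappa_i$ has the required tilt.

*Part (c).* Repeat the argument with the chosen literals of depth one, a unit vector $g\in Y_\emptyset$, and the points $(\tau g,u,\beta w)$ with $u\in A$. By (3), every assignment that is not discarded has
$$Q_\sigma(\tau g,u,\beta w)\le(1+o(1))\big(\tfrac12\|u\|^2+\beta^2+\tau^2\big).$$
Lemmas 3.3(i) and 3.8 then give the inequality for $t'$ with $\lambda=\gamma$. That is, $t'\le\tan\omega+o(1)$. Now average over the signs as in (b). ■

*Proof of Theorem 3.1:* Start with the literal from Lemma 3.9(c), and apply part (b) $\ell-1$ times. We reach a chosen literal with tilt at most $q^{\ell-1}\tan\omega+o(1)$. By part (a), its tilt is at least $\cos2\omega-o(1)$. For small $\delta$, this contradicts the choice of $\ell$.

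So some $X_R$ has a finite subset $P$ with $r_j(P)>\alpha$. Every $\alpha$-core-set $S$ of $P$ has $r_j(S)>1$, and therefore $|S|\ge K=2^{\Omega(j^{1+1/\ell})}$. ■

## 4 Conclusions

Dimension-free core-sets for $j$-flats have size $2^{O(j)}$ for every fixed factor above $2/\sqrt3$, and for no factor below it. The factor $2/\sqrt3$ itself is left open.

Between $1.138$ and the threshold, the exponent $1+1/\ell$ in our lower bound decreases in steps toward $1$. We do not know whether the true growth has such steps. We also do not know whether a $(2/\sqrt3+\varepsilon)$-approximate flat can be computed in time $2^{O(j)}$ times a polynomial in the input size, for fixed $\varepsilon$.
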